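\documentclass{amsart}
\usepackage{bbm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ind{\mathbbm{1}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}

\title[A short proof of the reduced service rate approximation]{A short proof of the first order reduced service rate approximation for an $\mathbf{M/M/1}$ queue in an Ornstein-Uhlenbeck environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Fricker, Guillemin and Robert on an $M/M/1$ queue with arrival rate $\lambda$ and server rate $\mu\phi(X(t))$. Here $\lambda<\mu$, $(X(t))$ is a stationary Ornstein-Uhlenbeck process with mean $m$, and $\phi(x)$ is $1-\eps x$ truncated to a fixed interval $[1-a,1+b]$, with $0<a<1$ and $b>0$. The theorem states that, at the first order in $\eps$, the generating function of the stationary number of customers is that of the queue with constant server rate $\mu(1-m\eps)$. We deduce it from two balance equations and the triangle inequality. For small $\eps$, the proof yields an explicit error bound of order $\eps^2$, uniform in the closed unit disk. It does not need the smallness condition on $a$ and $b$ used in the original proof.
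\end{abstract}

\maketitle

\section{Introduction}

This paper deals with a single server queue whose speed is modulated by a diffusion. The environment $(X(t))$ is the stationary solution to the equation
\begin{equation}
\label{sde}
dX(t)=-\alpha(X(t)-m)\,dt+\sigma\,dB(t),
\end{equation}
driven by a standard Brownian motion $(B(t))$, with $\alpha,\sigma,m>0$. The variable $X(t)$ is thus Gaussian with mean $m$ and variance $v=\sigma^2/(2\alpha)$. Given the environment, the number $L(t)$ of customers moves according to
$$
j\to\left\{\begin{array}{lll} j+1&\mbox{at rate}&\lambda,\\ j-1&\mbox{at rate}&\mu\phi(X(t))\ind_{\{j>0\}},\end{array}\right.
$$
where $\lambda,\mu>0$ and, for some $\eps>0$, $0<a<1$ and $b>0$,
\begin{equation}
\label{defphi}
\phi(x)=1-\big((\eps x\wedge a)\vee(-b)\big).
\end{equation}
We assume that $\rho=\lambda/\mu<1$, and all parameters other than $\eps$ are fixed. The parameter $\eps$ is subject to the condition
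\begin{equation}
\label{cond}
\rho<\E(\phi(X(0)))\quad\mbox{and}\quad\rho<1-m\eps,
\end{equation}
which expresses the stability of the modulated queue and of the queue with constant server rate $\mu(1-m\eps)$. It holds as soon as $\eps\,\E|X(0)|<1-\rho$.

This model was proposed by Fricker, Guillemin and Robert~\cite{FGR} for a link on which elastic flows use the bandwidth left over by unresponsive traffic. The Reduced Service Rate (RSR) approximation replaces the latter traffic with its mean. The main result of~\cite{FGR}, Theorem~1 there, justifies it at the first order: in the stationary regime,
\begin{equation}
\label{original}
\E\left(u^{L(t)}\right)=\frac{1-\rho}{1-\rho u}-\frac{\rho(1-u)}{(1-\rho u)^2}\,m\eps+o(\eps).
\end{equation}
The proof in~\cite{FGR} determines the joint distribution of $(X(t),L(t))$. Under the condition
\begin{equation}
\label{condFGR}
a\vee b<\frac{(1-\sqrt\rho)^2}{1+\sqrt\rho},
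\end{equation}
an infinite differential system is solved in a Hilbert space by spectral theory and the Fredholm alternative. Its solution is compared with that of an untruncated system, which is in turn expanded in powers of $\eps$ by means of Hermite functions.

Our objective is to obtain Equation~\eqref{original} without computing the joint distribution. We only express that the means of $\ind_{\{L(t)\geq k\}}$ and $(X(t)-m)\ind_{\{L(t)\geq k\}}$ do not depend on $t$. The first relation shows that, up to a truncation term, the error of the RSR approximation is proportional to $\eps$ times the covariance of $X(t)$ and $u^{L(t)}$. The second one shows that this covariance is itself $O(\eps)$. This proves Equation~\eqref{original} with an explicit $O(\eps^2)$ remainder, uniformly for $|u|\leq1$, and without Condition~\eqref{condFGR}. No result of~\cite{FGR} is used.

Weakly modulated queues have also been analyzed by coupling. For a bounded perturbation driven by a stationary Markov process, Antunes et al.~\cite{AFGR05,AFGR06} expand the mean duration of a busy period and the mean area under the occupation process, and they infer the RSR property for the mean number of customers. Perturbations of Markov chains with a countable state space are treated by Altman et al.~\cite{Altman}. The tools of the present paper are classical: the first relation is the level crossing identity, and the use of test functions to bound stationary expectations is described in Glynn and Zeevi~\cite{Glynn}. The work closest to ours in method is that of Hurtado-Lange and Grosof~\cite[Theorem~2]{HG}, who use the Poisson equation of a countable environment to compute its covariance with an exponential function of the queue length; see also Grosof et al.~\cite{GHH}. Our second relation is of the same kind, since $(x-m)/\alpha$ solves the Poisson equation of $(X(t))$ for the function $x$. In~\cite{HG}, the covariance is small because the load tends to~1. Here the load is fixed, and we bound the covariance by observing that the relations for the different levels $k$ form a diagonally dominant system. That $x-m$ is the relevant function can also be seen in~\cite{FGR}, where the first order term is found to be affine in $x$.

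The plan of the paper is the following. The two balance equations are derived in Section~\ref{balance}. In Section~\ref{perturbation}, the RSR approximation is stated and proved. Section~\ref{conclusion} discusses the scope of the argument.

\section{Fundamental balance equations}
\label{balance}

\subsection{Notation and stationary regime}

We recall the construction of the stationary queue due to Loynes~\cite{Loynes}. Given $(X(t),t\in\R)$, let $\mathcal{N}_\lambda$ and $\mathcal{N}_\phi$ be independent Poisson processes on $\R$ with intensities $\lambda$ and $\mu\phi(X(t))$, which carry the arrivals and the potential departures. Since $\lambda<\mu\E(\phi(X(0)))$, the ergodic theorem shows that
\begin{equation}
\label{loynes}
L(t)=\sup_{s\leq t}\big(\mathcal{N}_\lambda((s,t])-\mathcal{N}_\phi((s,t])\big)
\end{equation}
is almost surely finite, and $(X(t),L(t))$ is then a stationary version of the system. The stationary distribution is unique, because two queues fed by the same points coincide once the larger one has emptied.

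We work with this version and its natural filtration. We set $Z(t)=X(t)-m$ and write $X$, $Z$ and $L$ for the values at time~0, so that $\E(Z)=0$ and $\E(Z^2)=v$. The notation $\E(Y;A)$ stands for $\E(Y\ind_A)$.

\subsection{Crossings of a level}

\begin{lemma}
\label{lembalance}
For all $k\geq1$,
\begin{align}
\lambda\,\P(L=k-1)-\mu\,\E(\phi(X);L=k)&=0,\label{bal0}\\
\lambda\,\E(Z;L=k-1)-\mu\,\E(Z\phi(X);L=k)&=\alpha\,\E(Z;L\geq k).\label{bal1}
\end{align}
\end{lemma}

\begin{proof}
The process $I(t)=\ind_{\{L(t)\geq k\}}$ jumps only when the queue moves between $k-1$ and $k$. By the definition of the rates, $dI(t)=J(t)\,dt+dM(t)$, where
$$
J(t)=\lambda\ind_{\{L(t)=k-1\}}-\mu\phi(X(t))\ind_{\{L(t)=k\}}
$$
and $(M(t))$ is a martingale with $d\langle M\rangle(t)\leq(\lambda+\mu(1+b))\,dt$. Since $(Z(t))$ is continuous and $(I(t))$ has finite variation, Equation~\eqref{sde} and the product rule give
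$$
d\big(Z(t)I(t)\big)=\big(Z(t)J(t)-\alpha Z(t)I(t)\big)\,dt+Z(t)\,dM(t)+\sigma I(t-)\,dB(t).
$$
The last two terms define square integrable martingales, because $\E(Z(t)^2)=v$ and $0\leq I(t)\leq1$. Integrate the expressions of $dI(t)$ and $d(Z(t)I(t))$ over $[0,1]$ and take expectations. By stationarity, $\E(J(0))=0$ and $\E(ZJ(0))=\alpha\E(ZI(0))$, as claimed.
\end{proof}

\section{Perturbation analysis}
\label{perturbation}

Let $L_\eps$ be the stationary number of customers in the $M/M/1$ queue with arrival rate $\lambda$ and server rate $\mu(1-m\eps)$. This variable is geometric, with
\begin{equation}
\label{geom}
\E\left(u^{L_\eps}\right)=\frac{1-m\eps-\rho}{1-m\eps-\rho u}.
\end{equation}
The RSR approximation takes the following form.

\begin{theorem}
\label{main}
Let $0<a<1$ and $b>0$. Under Condition~\eqref{cond}, for every complex number $u$ with $|u|\leq1$,
\begin{equation}
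\label{bound}
\left|\E\left(u^{L}\right)-\E\left(u^{L_\eps}\right)\right|\leq\frac{C\eps^2}{1-m\eps-\rho},
\quad\mbox{where}\quad C=2\left(\frac{\mu v}{\alpha}+\frac{m^2+v}{a\wedge b}\right).
\end{equation}
In particular, when $\eps\to0$, uniformly for $|u|\leq1$,
\begin{equation}
\label{expansion}
\E\left(u^{L}\right)=\frac{1-\rho}{1-\rho u}-\frac{\rho(1-u)}{(1-\rho u)^2}\,m\eps+O(\eps^2).
\end{equation}
\end{theorem}

The proof has two steps:
\begin{enumerate}
\item From Equation~\eqref{bal1}, we deduce that the queue and its environment are almost uncorrelated.
\item We insert this estimate in the generating function of Equations~\eqref{bal0}.
\end{enumerate}

\subsection{Correlation between the queue and the environment}

\begin{lemma}
\label{lemcov}
The covariances $c_k=\E(Z;L\geq k)$ satisfy
$$
\sum_{k=1}^\infty|c_k|\leq\frac{\mu v}{\alpha}\,\eps.
$$
\end{lemma}

\begin{proof}
We have $c_0=\E(Z)=0$, and $c_k\to0$ by dominated convergence. Set
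$$
\mu_0=\mu\phi(m)>0\quad\mbox{and}\quad r_k=\mu\,\E\big(Z(\phi(m)-\phi(X));L=k\big).
$$
Since $\E(Z;L=k)=c_k-c_{k+1}$, Equation~\eqref{bal1} reads
\begin{equation}
\label{rec}
(\alpha+\lambda+\mu_0)\,c_k=\lambda c_{k-1}+\mu_0c_{k+1}+r_k,\qquad k\geq1.
\end{equation}
The function $\phi$ is $\eps$-Lipschitz, so that $|r_k|\leq\mu\eps\,\E(Z^2;L=k)$. Take absolute values in Equation~\eqref{rec} and sum over $1\leq k\leq N$. With $S_N=|c_1|+\cdots+|c_N|$, we get
$$
(\alpha+\lambda+\mu_0)S_N\leq\lambda S_N+\mu_0\big(S_N+|c_{N+1}|\big)+\mu v\eps.
$$
Hence $\alpha S_N\leq\mu_0|c_{N+1}|+\mu v\eps$, and it remains to let $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\label{proofmain}

Multiplying Equation~\eqref{bal0} by $(1-u^k)/\mu$ and summing over $k\geq1$, we obtain
$$
\rho\left(1-u\,\E\left(u^L\right)\right)=\E\left(\phi(X)\left(1-u^L\right)\right).
$$
Write $\phi(X)=1-m\eps-\eps Z+R$, where $R=\phi(X)-(1-\eps X)$ accounts for the truncation. The above identity becomes
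\begin{equation}
\label{exact}
(1-m\eps-\rho u)\,\E\left(u^L\right)-(1-m\eps-\rho)=\E\left((R-\eps Z)\left(1-u^L\right)\right).
\end{equation}

By Equation~\eqref{defphi}, $R=0$ when $|\eps X|\leq a\wedge b$, and $|R|\leq|\eps X|$ in all cases. Therefore $|R|\leq\eps^2X^2/(a\wedge b)$ and
$$
\left|\E\left(R\left(1-u^L\right)\right)\right|\leq2\,\frac{m^2+v}{a\wedge b}\,\eps^2.
$$
Next, $1-u^L=\sum_{k\geq1}(u^{k-1}-u^k)\ind_{\{L\geq k\}}$, and the partial sums of this series are bounded by~2. Dominated convergence and Lemma~\ref{lemcov} yield
$$
\left|\E\left(\eps Z\left(1-u^L\right)\right)\right|=\eps\left|\sum_{k=1}^\infty\left(u^{k-1}-u^k\right)c_k\right|\leq2\,\frac{\mu v}{\alpha}\,\eps^2.
$$
The right hand side of Equation~\eqref{exact} is thus at most $C\eps^2$ in modulus. We divide by $1-m\eps-\rho u$, whose modulus is at least $1-m\eps-\rho>0$. In view of Equation~\eqref{geom}, this gives Inequality~\eqref{bound}. Expansion~\eqref{expansion} then follows from the identity
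$$
\E\left(u^{L_\eps}\right)=\frac{1-\rho}{1-\rho u}-\frac{\rho(1-u)}{(1-\rho u)^2}\,m\eps-\frac{\rho(1-u)\,m^2\eps^2}{(1-\rho u)^2(1-m\eps-\rho u)},
$$
and the theorem is proved.\qed

\subsection{Extension outside the unit disk}

This last part is a complement to Theorem~\ref{main}. In the Hilbert space used in~\cite{FGR}, generating functions are defined for $|u|<1/\sqrt\rho$. Condition~\eqref{condFGR} implies that $(1-a)/\rho>1/\sqrt\rho$, so the following result covers these values of $u$ as well.

\begin{proposition}
Assume that $\rho<1-a$ and fix $w$ with $1<w<(1-a)/\rho$. Then Expansion~\eqref{expansion} holds uniformly for $|u|\leq w$.
\end{proposition}

\begin{proof}
Since $\phi\geq1-a$, we can build $\mathcal{N}_\phi$ by adding points to a Poisson process with rate $\mu(1-a)$, independent of the environment and of the arrivals. Equation~\eqref{loynes} then gives $L\leq L^*$, where $L^*$ is independent of $X$ and geometric with parameter $\rho/(1-a)$. The constant $K=\E(w^{L^*})$ is finite and does not depend on $\eps$. Consequently, $w^kc_k\to0$ and $\sum_{k\geq1}w^k|r_k|\leq K\mu v\eps$.

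Moreover, $\lambda w+\mu_0/w\leq\lambda+\mu_0$ because $1<w<\mu_0/\lambda$. Multiplying Equation~\eqref{rec} by $w^k$ before summing, we obtain as in Lemma~\ref{lemcov} that $\sum_{k\geq1}w^k|c_k|\leq K\mu v\eps/\alpha$.

For $|u|\leq w$, we have $|1-u^j|\leq2w^{L^*}$ for all $j\leq L$, and $|u^{k-1}-u^k|\leq2w^k$. With these bounds, the computations of Section~\ref{proofmain} remain valid and the right hand side of Equation~\eqref{exact} is at most $KC\eps^2$ in modulus. Since $\rho w<1$, we conclude as before.
\end{proof}

\section{Concluding remarks}
\label{conclusion}

The proof of Theorem~\ref{main} relies on the linear drift of the environment and on its finite variance, but not on its Gaussian distribution. Suppose for instance that $(X(t))$ is the stationary $M/M/\infty$ queue with arrival rate $\alpha m$ and service rate $\alpha$ per customer, which is the type of traffic that the diffusion approximates in~\cite{FGR}. Equation~\eqref{sde} then holds with $\sigma B(t)$ replaced by a square integrable martingale having no jump in common with $(L(t))$. The product rule in Lemma~\ref{lembalance} is unchanged, with $Z(t-)$ as the integrand of $dM(t)$, and Theorem~\ref{main} holds with $v=m$.

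We have not addressed the other questions studied in~\cite{FGR}, namely the smoothness of the conditional probabilities $\P(L=j\mid X=x)$ and the higher order terms of the expansion. In particular, we do not need a power series in $\eps$ to converge. This avoids a delicate point: the convergence argument in the arXiv version of~\cite{FGR} takes $\E(X^{2i})^{1/2}$ to be of order $m^i$, whereas $\E(X^{2i})\geq(2i-1)!!\,v^i$ grows faster than any geometric sequence.

\end{document}
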